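\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumitem,bbm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}^{\circ}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ind}[1]{\mathbbm{1}_{[#1]}}
\newcommand{\Ls}{\Lambda^{*}}

\begin{document}

\title{Synchronization Errors Make Database De-Anonymization Computationally Hard: A Tight Seed Threshold}
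\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed level of obfuscation, a few seeds let an attacker locate the deleted columns of a database, so hiding their locations does not lower the matching capacity. We show that under heavy obfuscation, hidden deletions instead create a computational barrier. Consider polynomially many users, $n$ columns, deletion probability $\delta$, and mutual information $I$ per entry, with $nI$ at least polylogarithmic. The problem is governed by the critical seed size $\Ls=\delta/(nI^2)$. With $\Ls$ seeds, up to logarithmic factors, a distribution-agnostic algorithm matches every user in polynomial time. With polynomially fewer seeds, no polynomial-time algorithm matches a constant fraction of the users, even if it knows the distributions. This converse assumes the partite hypergraph planted clique conjecture and a condition on the row sizes. It covers databases that exhaustive search de-anonymizes with no seeds. We also prove unconditional low-degree and information-theoretic converses at the same scale. Thus, against efficient seedless attackers, a constant deletion rate can raise the number of columns needed for de-anonymization from about $1/I$ to about $1/I^2$.
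\end{abstract}

\section{Introduction}
\label{sec:intro}
Records stripped of their identifiers can often be re-identified by comparison with a second, labeled database~\cite{narayanan}. The theory of database matching determines how much correlation such an attack needs~\cite{cullina,shirani,dai}. When the columns of the two databases are aligned, computation is no obstacle, since maximum likelihood matching is a linear assignment problem.

Bakirtas and Erkip studied databases whose columns are misaligned by random deletions and replications. They showed that a small batch of already matched rows, called seeds, reveals the repetition pattern~\cite{seeded,noisy}. In~\cite{source} they proved that $\omega(\log n)$ seeds attain the matching capacity even when no distribution is known. These results concern a fixed noise distribution, and they leave two questions. Can uncertainty about synchronization ever protect the users? And are seeds a real resource for the attacker, or only a convenience of the proof?

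We answer both questions for long, heavily obfuscated records, where the mutual information $I$ per entry may vanish as the column size $n$ grows. Such records arise when each entry of a time series is released through randomized response with a small privacy parameter. If the deletion pattern is known, matching is easy once $nI$ is polylogarithmic. If it is hidden, there are three regimes. Let $\Lambda$ be the seed size, $u$ the number of labeled users, and $\Ls=\delta/(nI^2)$.
\begin{center}
\begin{tabular}{ll}
\hline
Regime & De-anonymization is\\
\hline
$\Lambda+1\gg\Ls$ & possible in polynomial time,\\
$\Lambda+1\ll\Ls\ll u$ & possible, but computationally hard,\\
$\Lambda+u\ll\Ls$ & impossible.\\
\hline
\end{tabular}
\end{center}
Our main contribution is the hardness in the middle regime. Under a condition on the row sizes, we prove it by an average-case reduction from hypergraph planted clique, and the reduction is tight in the exponent of the seed size. For all row sizes, we prove it for low-degree statistics. The difficulty in the reduction is that a planted clique consists of independent choices, whereas the column alignment is a random walk about which the seeds leak information. We generate the seeds first. We then let the unknown clique select the walk, one scale at a time, from a tree of posterior samples.

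The closest computational results that we know concern other models and restricted classes of algorithms. They are low-degree bounds for databases related by an unknown linear map~\cite{li,wanghu} and for matching many databases at once~\cite{even}. We know of no earlier average-case hardness result for matching under synchronization errors. Our hardness assumption is due to Brennan and Bresler~\cite{bb}, and we use the Gaussian rejection, cloning and linear transformation steps of~\cite{mawu,bbh,bb}. Guessing seeds exhaustively is a standard device in graph matching~\cite{mosselxu}. Second moments over pairs of paths appear in~\cite{trail}, and the scale $nI^2\asymp1$ corresponds to the intermediate disorder regime of directed polymers~\cite{akq}.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} states the results, presents the algorithms and the reduction, and proves the theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

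\noindent{\em Notation:} Logarithms are natural and $[n]=\{1,\dots,n\}$. An interval $(j_0,j_1]$ consists of integers. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment. Throughout, $n$ is sufficiently large.

\section{Problem Formulation}
\label{sec:form}
We use the model of~\cite{source} with deletions only, since deletions are the errors for which seeds are used there. We let the distributions depend on $n$, and we allow the labeled database to cover a subset of the users, as in the attack of~\cite{narayanan}.

\begin{defn}{\textbf{(Anonymized Database)}}
The anonymized database $\bX$ is an $m\times n$ matrix of i.i.d.\ entries with distribution $p_X$ on a finite alphabet $\cX$.
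\end{defn}

\begin{defn}{\textbf{(Deletion Pattern and Path)}}
The deletion pattern $S^n\in\{0,1\}^n$ is i.i.d.\ with $\Pr(S_j=0)=\delta$. Let $K_j\triangleq S_1+\dots+S_j$. The \emph{path} is the set of cells $\Pi\triangleq\{(j,K_j):S_j=1\}$.
\end{defn}

\begin{defn}{\textbf{(Labeled Database)}}
Let $u\le m$ and let $\sigma:[u]\to[m]$ be a uniform injection, with $\bX,S^n,\sigma$ independent. The labeled database $\bY$ is $u\times K_n$. For each $a\in[u]$ and $(j,c)\in\Pi$, the entry $Y_{a,c}$ is drawn independently from $p_{Y|X}(\cdot|X_{\sigma(a),j})$, a distribution on $\cX$. The case studied in~\cite{source} is $u=m$.
\end{defn}

\begin{defn}{\textbf{(Seeds)}}
The seeds $\bG=(\bG^{(1)},\bG^{(2)})$ are $\Lambda\ge0$ further matched row pairs, generated with the same $S^n$. We regard the observed width $K_n$ as part of $\bG$, also when $\Lambda=0$.
\end{defn}

A matching scheme maps $(\bX,\bY,\bG)$ to an estimate $\hat\sigma$. It is \emph{distribution-agnostic} if it does not depend on $p_X$, $p_{Y|X}$ or $\delta$.

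\begin{defn}{\textbf{(Critical Seed Size)}}
With $I\triangleq I(X;Y)$, the critical seed size is
\begin{align}
\Ls\triangleq\frac{\delta}{nI^2}.
\end{align}
\end{defn}

\begin{rem}{\textbf{(Assumptions)}}
The alphabet and the constants $p_{\min}>0$, $\delta_{\max}<1$ and $c_0$ are fixed. We assume throughout that
\begin{enumerate}[label=\textbf{(\alph*)}]
\item $p_X(x),p_Y(x)\ge p_{\min}$ for all $x\in\cX$, and $0<\delta\le\delta_{\max}$;
\item $m\to\infty$ and $m,\Lambda\le n^{c_0}$;
\item $nI\ge\log^9n$.
\end{enumerate}
Under (c), an attacker who knows $S^n$ can match all rows in polynomial time (take $A=\Pi$ in Lemma~\ref{lem:score}). Any difficulty is therefore caused by the unknown deletion locations.
\end{rem}

We put $\nu\triangleq(1-\delta_{\max})/2$ and use two other measures of dependence:
\begin{align}
\rho\triangleq\max_{x,y}\,[p_{X,Y}(x,y)-p_X(x)p_Y(y)],\qquad
\gamma\triangleq\E_{p_Xp_Y}[\Delta^2],\quad\text{where }\Delta\triangleq\frac{p_{X,Y}}{p_Xp_Y}-1.
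\end{align}
Pinsker's inequality, the bound $I\le\gamma$, and (a) give $\rho^2\asymp\gamma\asymp I$. Under $p_Xp_Y$, the function $\Delta$ has mean zero in either argument when the other is fixed.

\begin{hyp}{\textbf{(Partite Hypergraph Planted Clique)}}
\label{hyp:hpc}
Fix $r\ge3$ and $\eta>0$. Consider $rk$ known parts, each of $k\lceil k^\eta\rceil$ vertices. If $\mathsf b=0$, each set of $r$ vertices is a hyperedge independently with probability $1/2$. If $\mathsf b=1$, one vertex is also chosen uniformly from each part, and all hyperedges among the chosen vertices are added. For every randomized polynomial-time test, the acceptance probabilities in the two cases differ by $o(1)$ as $k\to\infty$.
\end{hyp}

This is a form of the $k$-HPC conjecture of~\cite[Conjecture 2.3]{bb}, for cliques polynomially smaller than the square root of the number of vertices. In Hypothesis~\ref{hyp:hpc} and Theorem~\ref{thm:hard}, algorithms may use polynomial-length advice depending only on the input size, such as the model parameters. We describe the reduction with real numbers. Keeping polynomially many bits changes its output by $o(1)$ in total variation.

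Besides the scalar Chernoff, Hoeffding and Bernstein inequalities, we use the following results.

\begin{prop}{\textbf{(Hypercontractivity~\cite[Ch.~10]{odonnell})}}
\label{prop:hyper}
Let $f$ be a function of independent variables whose atoms have mass at least $p_{\min}$, and let $f^{=d}$ be the degree-$d$ part of its orthogonal (Hoeffding) decomposition. For $p\ge2$ there is $C=C(p,p_{\min})$ with $\|f\|_p^2\le\sum_dC^d\|f^{=d}\|_2^2$.
\end{prop}

\begin{prop}{\textbf{(Matrix Bernstein Inequality~\cite[Theorem 1.6]{tropp})}}
\label{prop:bern}
Let $\mathbf B_i$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf B_i\|\le R$. If $\|\sum_i\E\mathbf B_i\mathbf B_i^\top\|\le v$ and $\|\sum_i\E\mathbf B_i^\top\mathbf B_i\|\le v$, then
$\Pr(\|\sum_i\mathbf B_i\|\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2Rt/3))$.
\end{prop}

\begin{prop}{\textbf{(Anti-Concentration)}}
\label{prop:anti}
A sum of independent Bernoulli variables with total variance $v$ takes each value with probability $\cO(v^{-1/2})$. Every hypergeometric variable is distributed as such a sum~\cite{vatutin}.
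\end{prop}

\section{Main Results}
\label{sec:main}

\begin{thm}{\textbf{(Distribution-Agnostic Achievability)}}
\label{thm:ach}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item If $\Lambda+1\ge\Ls\log^{13}n$, then Algorithm~\ref{alg:band} outputs $\hat\sigma=\sigma$ with probability $1-o(1)$. It is distribution-agnostic and runs in polynomial time.
\item Let $\Lambda_1\triangleq\lfloor\Ls\log^{13}n\rfloor<u$. Algorithm~\ref{alg:guess} is distribution-agnostic and uses no seeds. With probability $1-o(1)$, it stops in time $m^{\Lambda_1}n^{\cO(1)}$ and correctly matches all but at most $11(\Lambda_1+1)$ rows.
\end{enumerate}
\end{thm}

Our main result shows that the seed size in part (a) has the optimal exponent.

\begin{thm}{\textbf{(Computational Converse)}}
\label{thm:hard}
Assume Hypothesis~\ref{hyp:hpc}. Suppose that for some fixed $\epsilon>0$,
\begin{align}
\Lambda+1\le n^{-\epsilon}\Ls,
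\end{align}
and that the row sizes satisfy
\begin{align}
u\ge n^\epsilon,\qquad \frac{u^2}{m}\le\frac{n^{-\epsilon}\Ls}{\delta}.\label{eq:rows}
\end{align}
Then every randomized polynomial-time matching scheme, even one that knows $p_{X,Y}$ and $\delta$, correctly matches fewer than $u^{2/3}$ rows with probability $1-o(1)$.
\end{thm}

The second condition in~\eqref{eq:rows} is automatic when $m\ge u^2$. More generally, it allows $u$ to be polynomially larger than $\Ls$ whenever $\delta u/m$ is polynomially small. This includes $u=m$ with rare deletions. For such $u$, Theorem~\ref{thm:ach}(b) matches almost all rows without seeds, so the barrier is purely computational.

The next theorem needs neither Hypothesis~\ref{hyp:hpc} nor~\eqref{eq:rows}. A statistic $f(\bG,\bX,\bY)$ has \emph{degree at most $D$} if, for each value of $\bG$, it is a sum of functions of at most $D$ entries of $(\bX,\bY)$. Its dependence on the seeds is unrestricted. Let $Q$ be the law under which $\bG$ is unchanged, but all entries of $\bX$ and $\bY$ are drawn independently from $p_X$ and $p_Y$.

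\begin{thm}{\textbf{(Unconditional Converses)}}
\label{thm:uncond}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item If $D\ge1$ and $\Lambda+D\le\Ls/\log^3n$, then, uniformly over $a\in[u]$, $i\in[m]$ and $f$ of degree at most $D$,
\begin{align}
\big|\E[f\mid\sigma(a)=i]-\E_Qf\big|\le o(1)\sqrt{\mathrm{Var}_Qf}.
\end{align}
\item If $\Lambda+u\le\Ls/\log^3n$, then every matching scheme has $\max_a\Pr(\hat\sigma(a)=\sigma(a))\to0$.
\end{enumerate}
\end{thm}

By part (a), a low-degree score for a pair of rows has the same mean, up to $o(1)$ null standard deviations, whether or not the rows match. Degree $D$ is commonly used as a proxy for running time $e^{D}$, up to logarithmic factors in the exponent~\cite{kwb}. On that reading, part (a) matches the running time in Theorem~\ref{thm:ach}(b). The proxy is heuristic and has counterexamples~\cite{mao}, and none of our proofs uses it.

Sections~\ref{sub:band} and~\ref{sub:guess} prove Theorem~\ref{thm:ach}. Section~\ref{sub:post} bounds what a small batch of seeds reveals. Sections~\ref{sub:red} and~\ref{sub:uncond} prove the converses.

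\subsection{Distribution-Agnostic Matching Using Bands}
\label{sub:band}
The deletion detector of~\cite{source} compares single columns of the seeds. Its statistics have means differing by $\cO(\Lambda\sqrt I)$ and fluctuations of order $\sqrt\Lambda$, so it needs $\Lambda=\Omega(1/I)$. This exceeds $\Ls$ by a factor $nI/\delta$. We save that factor by locating the path only to within a band.

Fix symbols $x_0,y_0\in\cX$. For a row $x$, let $\tilde x$ be the vector $(\ind{x_j=x_0})_j$ minus its average, and define $\tilde y$ in the same way from $y_0$. For $A\subseteq[n]\times[K_n]$, put
\begin{align}
Z_A(x,y)\triangleq\sum_{(j,c)\in A}\tilde x_j\tilde y_c,\qquad
\psi(A)\triangleq|A\cap\Pi|-\frac1{K_n}\sum_{(j,c)\in A}S_j.
\end{align}

\begin{lem}{\textbf{(Concentration of Scores)}}
\label{lem:score}
Condition on $S^n$ and $\sigma$, and fix $A$. The score $Z_A$ has mean $[p_{X,Y}(x_0,y_0)-p_X(x_0)p_Y(y_0)]\psi(A)$ for matching rows, and mean zero for rows of different users. A sum of the scores of $t$ independent row pairs is within $\sqrt{t|A|}\log^2n$ of its mean with probability $1-e^{-\Omega(\log^2n)}$.
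\end{lem}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

For an interval $J=(j_0,j_1]$ and integers $0\le h\le h'\le K_n$ and $w\ge1$, the \emph{band} of width $w$ from $h$ to $h'$ is
\begin{align}
\Big\{(j,c)\in J\times[K_n]:\ \Big|c-h-(h'-h)\frac{j-j_0}{|J|}\Big|\le w\Big\}.
\end{align}
It has at most $3w|J|$ cells.

\begin{alg}{\textbf{(Band Matching)}}
\label{alg:band}
For every $(x_0,y_0)\in\cX^2$ and $b,w\in[n]$, do the following.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item Split $[n]$ into $b$ consecutive blocks of length $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$.
\item If $b=1$, let $A$ be the band of width $w$ from $0$ to $K_n$. Otherwise, choose in each block a band of width $w$ that maximizes the total score of the seeds, and let $A$ be the union of these bands.
\item \emph{Link} $a\in[u]$ to $i\in[m]$ if $Z_A(X_i,Y_a)>\sqrt{3nw}\log^2n$.
\end{enumerate}
At the end, set $\hat\sigma(a)=i$ if $i$ is the only row ever linked to $a$.
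\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(a)]
Each set $A$ is a function of $\bG$, which is independent of $(\bX,\bY,\sigma)$ given $S^n$. By Lemma~\ref{lem:score}, w.o.p.\ no false link is made. It remains to find one iteration that makes all true links. Let $(x_0,y_0)$ attain $\rho$, and set
\begin{align}
w=\Big\lfloor\frac{n\rho^2}{\log^5n}\Big\rfloor,\qquad
\lambda=\frac{w^2}{16\delta\log^2n}\asymp\frac{n}{\Ls\log^{12}n},\qquad
b=\Big\lceil\frac{2n}{\lambda}\Big\rceil.
\end{align}
Then $w=\Omega(\log^4n)$ and $w=o(n)$. The blocks have lengths between $\min(n,\lambda/5)\ge\log^2n$ and $\lambda$. Hence w.o.p.\ each block $J$ retains at least $\nu|J|$ columns. By Bernstein's inequality, w.o.p.\ $K_j$ deviates from its chord over each block by at most
\begin{align}
2\big(\sqrt{\delta\lambda}\log n+\log^2n\big)\le w.
\end{align}
So in each block some band contains the path, and this band has $\psi\ge\nu|J|-3w|J|/K_n=(\nu-o(1))|J|$. If $b=1$, it is the band used.

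If $b\ge2$, then $\lambda<2n$, so $\Ls\log^{12}n=\Omega(1)$. The assumption on $\Lambda$ now gives $\Lambda\ge\frac12\Ls\log^{13}n$, and thus $\Lambda\lambda=\Omega(n\log n)$. Apply Lemma~\ref{lem:score} to the seeds and to every band. W.o.p., the value of $\psi$ on the chosen band is below the largest value in its block by at most
\begin{align}
\frac{2\sqrt{3\Lambda w|J|}\log^2n}{\Lambda\rho}=\cO\Big(\frac{|J|}{\log n}\Big).
\end{align}
In both cases $\psi(A)\ge\nu n/2$, since $\psi$ is additive. A matching pair therefore has mean score at least $\nu\rho n/2$. The threshold and the deviation in Lemma~\ref{lem:score} are both at most $\sqrt{3nw}\log^2n=o(\rho n)$. So all true links are made w.o.p.
\end{proof}

\subsection{Seedless Matching}
\label{sub:guess}

\begin{alg}{\textbf{(Seed Guessing)}}
\label{alg:guess}
For $t=0,1,\dots,u$ and each $(i_1,\dots,i_t)\in[m]^t$, compute the links of Algorithm~\ref{alg:band}, using $(X_{i_a},Y_a)_{a\le t}$ as seeds. Stop as soon as the links contain a matching that covers rows $t+1,\dots,u$ of $\bY$, and output that matching.
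\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(b)]
By the proof of part (a), w.o.p.\ the algorithm stops no later than the correct guess with $t=\Lambda_1$. We show that no guess with $t\le\Lambda_1$ gives a matching with $10(\Lambda_1+1)$ false links. As in~\cite{wanghu}, we pass to false links with disjoint users.

Condition on $S^n$ and $\sigma$, so that different users have independent data. Fix a guess, and condition also on the data of the at most $2t$ users in it. Each user occurs in at most two links of a matching. So among $10(\Lambda_1+1)$ false links, at least $6(\Lambda_1+1)$ avoid the guessed users. From these we can greedily select $2(\Lambda_1+1)$ with pairwise disjoint users. Such links occur independently, each with probability $e^{-\Omega(\log^2n)}$. The union bound over guesses and selected links is
\begin{align}
(\Lambda_1+1)\,m^{\Lambda_1}\big(m^2e^{-\Omega(\log^2n)}\big)^{2(\Lambda_1+1)}=o(1).
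\end{align}
Counting the $t$ guessed rows as errors completes the proof.
\end{proof}

\subsection{The Deletion Path Given Few Seeds}
\label{sub:post}
Given $\bG$, the posterior probability of a path ending at the observed $K_n$ is proportional to
\begin{align}
\Phi(\Pi)\triangleq\prod_{(j,c)\in\Pi}\ \prod_{a=1}^{\Lambda}\big(1+\Delta(G^{(1)}_{a,j},G^{(2)}_{a,c})\big).\label{eq:post}
\end{align}
This is a product of one-step factors, so $(K_j)$ is a Markov chain under the posterior. Given its values at any set of positions, the pieces between them are independent, and each can be sampled in polynomial time by dynamic programming.

Let $g\ge\log^3n$ satisfy $(\Lambda+1)g\le\Ls$, and note that $\Ls\le n$. Put
\begin{align}
\ell_0\triangleq\lceil ng/\Ls\rceil,\qquad \kappa\triangleq c_1\sqrt{\delta/\ell_0},
\end{align}
where $c_1>0$ is a small constant. Split $[n]$ into $n_0$ consecutive \emph{segments} of length $\ell_0$, the last possibly shorter. Let $\bK$ be the values of $K_j$ at their endpoints. The definitions give
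\begin{align}
n_0\le\frac{2\Ls}{g},\qquad
\frac{\gamma}{\kappa}=\cO\Big(\frac{\sqrt g}{\Ls}\Big),\qquad
\frac{\Lambda\gamma}{\kappa}=\cO\Big(\frac1{\sqrt g}\Big),\qquad
\frac{n}{\sqrt{\delta\ell_0}}\le\frac1{I\sqrt g}.\label{eq:scales}
\end{align}
The next two lemmas say that within a segment, the seeds leave the path about as uncertain as a random walk bridge.

\begin{lem}{\textbf{(Posterior Overlap)}}
\label{lem:overlap}
Draw $(\bG,\bK)$ from the model, and then draw two paths independently from the posterior given $(\bG,\bK)$. Their number $\ov$ of common cells is stochastically dominated by $(4/\kappa)\sum_{t=1}^{n_0}(\log(6n)+E_t)$, where the $E_t$ are independent standard exponential variables.
\end{lem}

For $j\in J=(j_0,j_1]$, let $d_J(j)\triangleq1+\min(j-j_0,\,j_1-j)$.

\begin{lem}{\textbf{(Posterior Spread)}}
\label{lem:spread}
Fix $\epsilon,\eta>0$ and suppose $g=n^\epsilon$. W.o.p., for all intervals $J=(j_0,j_1]$ with $|J|\le\ell_0$ and all $j\in J$,
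\begin{align}
\max_c\Pr(K_j=c\mid\bG,K_{j_0},K_{j_1})\le\frac{n^\eta}{\sqrt{\delta\,d_J(j)}}.
\end{align}
\end{lem}
\begin{proof}[Proofs]
See Appendix~\ref{app:post}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{sub:red}
Take $g=n^\epsilon$ in Section~\ref{sub:post}. Let $\eta>0$ be a small constant, chosen at the end, and set
\begin{align}
k\triangleq\lceil n^\eta\rceil,\qquad \ell\triangleq\lceil n^{-\epsilon/2}/I\rceil,\qquad \ell_1\triangleq\max(\ell,\ell_0).
\end{align}
Since $nI^2=\delta/\Ls\le n^{-\epsilon}$, we have $k\le\sqrt n\le\ell\le n$. We write $x\lessapprox y$ if $x\le n^{C\eta}y$ for all large $n$, where $C$ does not depend on $\eta$. This notation absorbs constants and powers of $\log n$, even those that depend on $\eta$.

\textbf{Step (i): A forest of intervals.}
The roots are unions of $\lfloor\ell_1/\ell_0\rfloor$ consecutive segments, the last root possibly having fewer. There are at most $3n/\ell_1$ roots. Let $r_1$ be the least positive integer for which $k^{r_1}$ is at least their number, so that $k^{r_1}\lessapprox n/\ell_1$.

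A node of length at most $\ell$ is a leaf. A longer node $J=(j_0,j_1]$ is cut into children at all interior points of the forms
\begin{align}
j_0+2^h,\qquad j_1-2^h,\qquad j_0+h\lceil2|J|/k\rceil,\qquad h=0,1,2,\dots
\end{align}
It has at most $k/2+\cO(\log n)\le k$ children, and each child $J'$ satisfies
\begin{align}
|J'|\le3|J|/k,\qquad d_J(j)\ge|J'|\quad\text{for all }j\in J'.\label{eq:child}
\end{align}
For the second inequality, note that a child touching an endpoint of $J$ has length one. Because of the dyadic cuts, any other child is no longer than its distance to either endpoint. The forest has depth $\cO(1/\eta)$, with roots at depth one.

A \emph{label} of a node at depth $l$ is a string $s=(s_1,\dots,s_l)$ with $s_1\in\Z_k^{r_1}$ and $s_2,\dots,s_l\in\Z_k$. A \emph{consistent labeling} $s^*$ assigns each node a label that extends the label of its parent.

\textbf{Step (ii): Gaussian arrays from the hypergraph.}

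\begin{lem}{\textbf{(Encoding the Clique)}}
\label{lem:encode}
There are a fixed $r=\cO(1/\eta)$, a number $\mu$ with $1/\mu\lessapprox1$, and a randomized polynomial-time map on the hypergraphs of Hypothesis~\ref{hyp:hpc} with the following property. Given the clique (if any), its output is within $o(1)$ in total variation of independent variables
\begin{align}
T(a,a',F,s)&\sim\cN\big(\mathsf b\mu\ind{a'=\tau(a),\,s=s^*(F)},1\big),&
T'(a,a')&\sim\cN\big(\mathsf b\mu\ind{a'=\tau(a)},1\big).
\end{align}
Here $a,a'\in[u]$, $F$ is a leaf, and $s$ is a label of $F$. The permutation $\tau$ of $[u]$ and the consistent labeling $s^*$ are determined by the clique.
\end{lem}
\begin{proof}
See Appendix~\ref{app:encode}.
\end{proof}

We treat the arrays as having exactly these laws, at a cost of $o(1)$ in every probability. The next two steps do not use the hypergraph.

\textbf{Step (iii): Seeds and candidate paths.}
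Sample $(\bG,\bK)$ from the model. For every root and each of its labels, independently draw a \emph{candidate} path on that root from the posterior given $(\bG,\bK)$. Then proceed downward. For a node $J$ at depth $l\ge2$ and a label $(s_1,\dots,s_l)$, read the values of $K$ at the endpoints of $J$ from the parent's candidate with label $(s_1,\dots,s_{l-1})$. Draw a fresh path on $J$ from the posterior given $\bG$ and these two values. Write $\Pi^{J,s}$ for the candidate of $J$ with label $s$. There are polynomially many candidates.

For any fixed consistent labeling $s^*$, the union
\begin{align}
\Pi^*\triangleq\bigcup_{\text{leaves }F}\Pi^{F,s^*(F)}
\end{align}
is obtained from a posterior sample by repeatedly resampling pieces between their endpoints. By the Markov property, it is again a posterior sample. Thus \emph{$(\bG,\Pi^*)$ has exactly the law of $(\bG,\Pi)$, whatever the clique is.}

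We also need the candidates to be well spread. For a leaf $F$, let $H_F$ be its number of labels, and let $N_F(j,c)$ be the number of labels $s$ with $(j,c)\in\Pi^{F,s}$.

\begin{lem}{\textbf{(Congestion of the Candidates)}}
\label{lem:cong}
Every leaf has $H_F\lessapprox n/\ell$. W.o.p., every leaf has $\sum_{j\in F}\max_cN_F(j,c)\lessapprox\ell$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cong}.
\end{proof}

\textbf{Step (iv): The labeled database and a linear map.}
Draw $\bY$ of size $u\times K_n$ with i.i.d.\ $p_Y$ entries. Let $q=\lfloor m/u\rfloor$, draw a uniform permutation $\pi$ of $[m]$, and define
\begin{align}
\iota(a,a')\triangleq\pi\big((a'-1)q+1+(a\bmod q)\big).
\end{align}
The value $\iota(a,a')$ determines $a'$. Hence $\sigma(a)\triangleq\iota(a,\tau(a))$ is a uniform injection, for every $\tau$. The preimages of any $i\in[m]$ under $\iota$ have distinct first coordinates, and their number is at most $\bar d\triangleq1+2u^2/m$. By~\eqref{eq:rows}, $\bar d\,nI^2\le3n^{-\epsilon}$.

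Let $\phi(y)\triangleq(p_{X|Y}(\cdot|y)-p_X)\log n\in\mathbb R^{\cX}$. Then $\E\phi(Y)=0$ and $\max_y\|\phi(y)\|^2=\cO(I\log^2n)$. Define a matrix $\bV$ whose columns are indexed like $T$ and lie in $(\mathbb R^{\cX})^{m\times n}$. Column $(a,a',F,s)$ has the vector $\phi(Y_{a,c})$ in position $(\iota(a,a'),j)$ for each $(j,c)\in\Pi^{F,s}$, and is zero elsewhere. We claim that w.o.p.
\begin{align}
\|\bV\|^2\lessapprox n^{-\epsilon/2}.\label{eq:norm}
\end{align}

The matrix is block diagonal, with one block for each $i\in[m]$ and leaf $F$. Let $\bM_c$ be the $|F|\times H_F$ matrix with entries $\ind{(j,c)\in\Pi^{F,s}}$. The block equals
\begin{align}
\sum_{a}\sum_c\phi(Y_{a,c})\otimes\bM_c\otimes e_a^\top,
\end{align}
where $a$ runs over the first coordinates in $\iota^{-1}(i)$ and the $e_a$ are standard basis vectors. Given the candidates and $\pi$, the summands are independent and centered.

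A path has at most one cell for each $c$ and at most one for each $j$. So $\sum_c\bM_c\bM_c^\top$ is diagonal with entries at most $H_F$, and in particular $\|\bM_c\|^2\le H_F$. The matrix $\sum_c\bM_c^\top\bM_c$ is symmetric with entries $|\Pi^{F,s}\cap\Pi^{F,s'}|$. Its row sums, and hence its norm, are at most $\sum_{j\in F}\max_cN_F(j,c)$. Proposition~\ref{prop:bern} and Lemma~\ref{lem:cong} now give, w.o.p.,
\begin{align}
\|\bV\|^2\lessapprox I\Big(\frac{\bar dn}{\ell}+\ell\Big)\le\bar d\,nI^2n^{\epsilon/2}+2n^{-\epsilon/2}\le5n^{-\epsilon/2}.
\end{align}
This proves~\eqref{eq:norm}. For small enough $\eta$ we thus have $\|\bV\|\le\mu$ w.o.p. If this inequality fails, the reduction stops and answers $\mathsf b=0$.

\textbf{Step (v): The anonymized database.}
With a fresh standard Gaussian vector $\Xi$, compute
\begin{align}
W=\mu^{-1}\bV T+(\mathrm{Id}-\mu^{-2}\bV\bV^\top)^{1/2}\,\Xi.
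\end{align}
Suppose $\mathsf b=1$, and condition on the clique and on Steps (iii) and (iv). Then $W$ is Gaussian with identity covariance. Its mean is $\phi(Y_{a,c})$ in position $(\sigma(a),j)$ for each $a\in[u]$ and $(j,c)\in\Pi^*$, and is zero in all other positions.

Let $\bar W_{i,j}$ be the average of the coordinates of $W_{i,j}\in\mathbb R^{\cX}$. Draw the entries $X_{i,j}$ independently, giving $x$ the probability
\begin{align}
p_X(x)+\frac{W_{i,j}(x)-\bar W_{i,j}}{\log n}.\label{eq:round}
\end{align}
If one of these numbers is negative, use $p_X$ instead. This happens with probability $e^{-\Omega(\log^2n)}$, so by Cauchy--Schwarz it changes the law of the entry by $n^{-\omega(1)}$. The expectation of~\eqref{eq:round} is $p_{X|Y}(x|Y_{a,c})$ in the positions just listed, and $p_X(x)$ elsewhere. This is the conditional law of $\bX$ given $(\bY,\Pi,\sigma)$ in the model. Hence, when $\mathsf b=1$, the tuple $(\bX,\bY,\bG,\sigma)$ is within $o(1)$ of the model in total variation.

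\textbf{Step (vi): The test.}
Suppose a polynomial-time scheme matches at least $u^{2/3}$ rows correctly, with probability bounded away from zero along a subsequence. Run it on $(\bX,\bY,\bG)$. Let $\hat\tau(a)$ be the $a'$ with $\iota(a,a')=\hat\sigma(a)$ if there is one, and $1$ otherwise. Answer $\mathsf b=1$ if
\begin{align}
\sum_{a=1}^uT'(a,\hat\tau(a))\ge\tfrac12\mu u^{2/3}.
\end{align}
The array $T'$ has not been used before. Given the clique and $\hat\tau$, the sum is therefore Gaussian with variance $u$ and mean $\mathsf b\mu\,|\{a:\hat\tau(a)=\tau(a)\}|$. Every correctly matched row has $\hat\tau(a)=\tau(a)$. Since $u\ge n^\epsilon$, we have $\mu u^{1/6}\to\infty$ for small enough $\eta$. So the test accepts with probability $o(1)$ when $\mathsf b=0$, and with probability bounded away from zero along the subsequence when $\mathsf b=1$. It runs in time polynomial in $k$, contradicting Hypothesis~\ref{hyp:hpc}. \qed

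\subsection{Proof of Theorem~\ref{thm:uncond}}
\label{sub:uncond}
Take $g=\log^3n$ in Section~\ref{sub:post}, and extend $Q$ so that $(\bG,\bK)$ has its true law.

\emph{Part (a).} Given $(\bG,\bK)$ and $\sigma(a)=i$, the likelihood ratio of $(\bX,\bY)$ with respect to $Q$ is
\begin{align}
L=\E_{\Pi,\sigma}\prod_{a'\in[u]}\prod_{(j,c)\in\Pi}\big(1+\Delta(X_{\sigma(a'),j},Y_{a',c})\big),
\end{align}
where $\Pi$ follows the posterior and $\sigma$ is uniform subject to $\sigma(a)=i$. Expand the product. A term with $d$ factors $\Delta$ is orthogonal to every function that omits one of its $2d$ entries. Let $L^{\le D}$ be the sum of the terms with $2d\le D$. Then
\begin{align}
\E[f\mid\sigma(a)=i]-\E_Qf=\E_Q\big[(f-\E_Qf)(L^{\le D}-1)\big],
\end{align}
so it suffices to show that $\E_Q(L^{\le D}-1)^2=o(1)$.

Write the square using two independent copies $(\Pi,\sigma)$ and $(\Pi',\sigma')$. Two terms are orthogonal unless they involve the same entries. In that case their cells form increasing bijections between the same two sets of columns, so the cells coincide and lie in $\Pi\cap\Pi'$. Such a pair of terms is specified by sets $U_1,\dots,U_{\ov}\subseteq[u]$, one for each common cell, with $\sigma(U_e)=\sigma'(U_e)$ for all $e$. If $\sum_e|U_e|=d$, its inner product is at most $\gamma^d$ by Cauchy--Schwarz.

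Extend $\sigma$ and $\sigma'$ uniformly to permutations of $[m]$. Then $\sigma^{-1}\sigma'$ is uniform on the stabilizer of $a$. By Burnside's lemma, the expected number of tuples of subsets of $[m]$, of total size $d$, that it fixes is the number of orbits of such tuples. An orbit is determined by the set $\{e:a\in U_e\}$ and the multiset of nonempty sets $\{e:a'\in U_e\}$, $a'\ne a$. List these sets consecutively as a word of length $d$ over $[\ov]$, starting with the set of $a$, and mark the first letter of each other set. This shows that there are at most $(2\,\ov)^d$ orbits. Therefore
\begin{align}
\E_Q(L^{\le D}-1)^2\le\sum_{d=1}^{D}\E(2\gamma\,\ov)^d\le\sum_{d\ge1}\big(2\gamma\|\ov\|_D\big)^d.
\end{align}
A sum of $n_0$ independent standard exponentials has $L^D$ norm at most $n_0+D$. By Lemma~\ref{lem:overlap} and~\eqref{eq:scales},
\begin{align}
\gamma\|\ov\|_D=\cO\Big(\frac{\sqrt g}{\Ls}\,(n_0\log n+D)\Big)=\cO\Big(\frac{\log n}{\sqrt g}\Big)=o(1).
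\end{align}

\emph{Part (b).} Let $h=\min(u,\lceil\log^{1/4}n\rceil)$. Reveal $\sigma$ outside a fixed set of $h$ rows containing $a$. The revealed rows become seeds, and Section~\ref{sub:post} applies with seed size $\Lambda+u-h$. Reveal $\bK$ as well. For each fixed matching of the remaining rows, the expansion above shows that the $\chi^2$-divergence of the remaining data from $Q$ is $\E(1+\gamma)^{h\,\ov}-1$. With $\theta=4h\gamma/\kappa$, Lemma~\ref{lem:overlap} bounds this by
\begin{align}
\big((6n)^\theta/(1-\theta)\big)^{n_0}-1=o(1),
\end{align}
because $n_0\theta\log n=\cO(h\log n/\sqrt g)=o(1)$. So the data are within $o(1)$ in total variation of a law that does not depend on $\sigma(a)$. The success probability is at most $1/(m-u+h)+o(1)=o(1)$. \qed

\section{Example Regimes}
\label{sec:examples}
Let the entries be uniform bits, each flipped with probability $(1-n^{-3/8})/2$, so that $I\asymp n^{-3/4}$. A row carries order $n^{1/4}$ nats about its partner, far more than the $\log m$ needed when the deletions are known. Column-by-column deletion detection needs at least order $n^{3/4}$ seeds. The hardness statements below assume Hypothesis~\ref{hyp:hpc}.
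\begin{itemize}
\item \emph{Constant deletion probability.} Let $\delta=0.3$, $m=n^{0.8}$ and $u=n^{0.6}$. An unbounded attacker matches almost every labeled user without seeds. A polynomial-time attacker succeeds with $n^{1/2+\epsilon}$ seeds and fails with $n^{1/2-\epsilon}$.
\item \emph{Identical user sets.} Let $\delta=n^{-1/4}$ and $u=m=n^{0.4}$. Again an unbounded attacker needs no seeds. A polynomial-time attacker succeeds with $n^{1/4+\epsilon}$ seeds and fails with $n^{1/4-\epsilon}$. Here, deleting a vanishing fraction of the columns turns an easy matching problem into a hard one.
\end{itemize}

\section{Conclusion}
\label{sec:conc}
We have shown that de-anonymization under column deletions and heavy obfuscation is governed by the seed size $\delta/(nI^2)$. Above it, an efficient attacker succeeds without knowing any distribution. Below it, with enough users, the data still determine almost all of the matching, but under~\eqref{eq:rows} finding it is at least as hard as detecting a planted clique in a hypergraph. In this regime the value of seeds is computational.

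Three limitations remain. For $u=m$ and constant $\delta$, the reduction does not reach the range $u\gg\Ls$, and there we have only the low-degree converse. We have not determined the logarithmic factors. We have also not treated replications.

\appendix
\subsection{Proof of Lemma~\ref{lem:score}}
\label{app:score}
Identify $A$ and $\Pi$ with their $n\times K_n$ indicator matrices, and let $\mathbf C_d=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$. Put $\xi_j=\ind{x_j=x_0}-p_X(x_0)$ and $\zeta_c=\ind{y_c=y_0}-p_Y(y_0)$. Then $Z_A=\xi^\top\mathbf C_nA\mathbf C_{K_n}\zeta$. For different users, $\E\xi\zeta^\top=0$. For matching rows, $\E\xi\zeta^\top=[p_{X,Y}(x_0,y_0)-p_X(x_0)p_Y(y_0)]\Pi$. Every column of $\Pi$ sums to one, so $\mathbf C_n\Pi\mathbf C_{K_n}=\Pi\mathbf C_{K_n}$. This matrix has entries $\Pi_{j,c}-S_j/K_n$, which gives the mean.

Re-index $\zeta$ by the retained columns $j$, and set it to zero at deleted columns. A sum of $t$ independent scores then has the form $\sum_{i,i'}B_{i,i'}\xi_i\zeta_{i'}$. Here $\|\mathbf B\|_F^2\le t|A|$, and the pairs $(\xi_i,\zeta_i)$ are independent, with centered coordinates bounded by one.

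By Hoeffding's inequality, the centered diagonal part has $L^p$ norm $\cO(\sqrt p\,\|\mathbf B\|_F)$ for $p\ge2$. The off-diagonal part is four times the average, over all index sets $U$, of $\sum_{i\in U,i'\notin U}B_{i,i'}\xi_i\zeta_{i'}$. In this sum the two families are independent. Hoeffding's inequality in $\xi$, Minkowski's inequality, and Hoeffding's inequality in $\zeta$ bound its $L^p$ norm by
\begin{align}
\cO(\sqrt p)\Big(\sum_{i\in U}\Big\|\sum_{i'\notin U}B_{i,i'}\zeta_{i'}\Big\|_p^2\Big)^{1/2}=\cO(p\,\|\mathbf B\|_F).
\end{align}
Apply Markov's inequality with $p$ a small constant multiple of $\log^2n$. \qed

\subsection{Proofs of Lemmas~\ref{lem:overlap} and~\ref{lem:spread}}
\label{app:post}
Fix $J=(j_0,j_1]$ with $|J|\le\ell_0$, and condition on $K_{j_0}$ and $K_{j_1}$. Let $z$ be the resulting number of deletions in $J$, and let $\beta(z)=\Pr(\mathrm{Binom}(|J|,\delta)=z)$. Write $\E_z$ for expectation over independent uniform paths $\Pi,\Pi'$ on $J$ with these endpoints, and put $\ov_J=|\Pi\cap\Pi'|$. We first show that
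\begin{align}
\E_ze^{\kappa\,\ov_J}\le2/\beta(z)^2.\label{eq:mgf}
\end{align}
Consider instead two unconditioned independent paths with a common start. By Proposition~\ref{prop:anti}, they have the same value after $t$ steps with probability $\cO(1/\sqrt{\delta t})$. These probabilities sum over $t\le\ell_0$ to at most $C\sqrt{\ell_0/\delta}$ for a constant $C$. Expanding the product below and using the Markov property at each meeting,
\begin{align}
\E e^{\kappa\,\ov_J}\le\E\prod_{j\in J}\big(1+2\kappa\ind{K_j=K'_j}\big)\le\sum_{d\ge0}\big(2\kappa C\sqrt{\ell_0/\delta}\big)^d\le2
\end{align}
for small $c_1$. Conditioning both paths to have $z$ deletions gives~\eqref{eq:mgf}.

Now consider the seed entries in columns $J$ of $\bG^{(1)}$ and columns $(K_{j_0},K_{j_1}]$ of $\bG^{(2)}$. Let $Q_J$ make them independent with their usual marginals, and restrict $\Phi$ in~\eqref{eq:post} to $J$. Their true law has density $L_J\triangleq\E_z\Phi(\Pi)$ with respect to $Q_J$. The posterior on $J$ has density $\Phi/L_J$ with respect to the uniform path.

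Expand $\Phi(\Pi)$ and $\Phi(\Pi')$ into products of factors $\Delta$. Two products are orthogonal under $Q_J$ unless they involve the same entries. Since paths are increasing, they then have identical factors. A product of $d$ factors has pure degree $2d$ and squared norm $\gamma^d$. Hence for every $C>0$,
\begin{align}
\sum_dC^d\,\E_{Q_J}\big[\Phi(\Pi)^{=d}\,\Phi(\Pi')^{=d}\big]=(1+C^2\gamma)^{\Lambda\,\ov_J}.\label{eq:second}
\end{align}

\emph{Proof of Lemma~\ref{lem:overlap}.} Let $J$ be a segment. The seed entries and the two posterior paths have joint density $\Phi(\Pi)\Phi(\Pi')/L_J$. For $t>0$, the event $L_J\le t$ has probability at most $t$. On its complement we use~\eqref{eq:second} with $C=1$. Since $\Lambda\gamma\le\kappa/2$ by~\eqref{eq:scales},
\begin{align}
\Pr(\ov_J>y\mid z)\le t+\frac1t\,\E_z\big[\ind{\ov_J>y}\,e^{\Lambda\gamma\,\ov_J}\big]\le t+\frac{2e^{-\kappa y/2}}{t\,\beta(z)^2}.
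\end{align}
The best $t$ gives $2\sqrt2\,e^{-\kappa y/4}/\beta(z)$. Averaging over the at most $n+1$ values of $z$ gives $\Pr(\ov_J>y)\le6ne^{-\kappa y/4}$. The deletion counts and seed entries of different segments are independent, and the posterior factorizes over segments. So the overlaps in different segments are independent, and the lemma follows. \qed

\emph{Proof of Lemma~\ref{lem:spread}.} Fix $J$, $j$ and $c$. The claim is trivial unless $\delta d_J(j)\ge\log^2n$. In that case $\delta|J|\ge\log^2n$, so w.o.p.
\begin{align}
z\ge\delta|J|/2,\qquad |J|-z\ge\nu|J|,\qquad \beta(z)\ge e^{-\log^2n}.
\end{align}
Fix such a $z$. For a uniform path, $K_j-K_{j_0}$ is hypergeometric with variance
\begin{align}
\frac{(j-j_0)(j_1-j)}{|J|-1}\cdot\frac z{|J|}\Big(1-\frac z{|J|}\Big)=\Omega(\delta d_J(j)).
\end{align}
By Proposition~\ref{prop:anti}, $K_j=c$ has probability at most $\bar p\triangleq C'/\sqrt{\delta d_J(j)}$ for a constant $C'\ge1$. The posterior probability of this event is $L'/L_J$, where $L'\triangleq\E_z[\ind{K_j=c}\Phi(\Pi)]$. If $\Lambda=0$ we are done.

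Otherwise fix $p\ge2$, let $C$ be the constant of Proposition~\ref{prop:hyper}, and put $\theta=C^2\Lambda\gamma/\kappa=\cO(n^{-\epsilon/2})$. Proposition~\ref{prop:hyper} and~\eqref{eq:second}, followed by H\"older's inequality and~\eqref{eq:mgf}, give the following bounds under $Q_J$:
\begin{align}
\|L_J-1\|_p^2&\le\E_ze^{\theta\kappa\,\ov_J}-1\le\big(2/\beta(z)^2\big)^\theta-1=\cO(n^{-\epsilon/2}\log^2n),\\
\|L'\|_p^2&\le\E_z\big[\ind{K_j=K'_j=c}\,e^{\theta\kappa\,\ov_J}\big]\le\bar p^{\,2(1-\theta)}\big(2/\beta(z)^2\big)^\theta=(1+o(1))\bar p^{\,2}.
\end{align}
Let $\mathcal E$ be the event that $L_J<1/2$ or $L'>n^{\eta/2}\bar p$. Since $p$ is arbitrary, Markov's inequality gives $Q_J(\mathcal E)=n^{-\omega(1)}$, uniformly in $J,j,c$ and $z$. The true probability of $\mathcal E$ is at most $\|L_J\|_2\,Q_J(\mathcal E)^{1/2}=n^{-\omega(1)}$. Outside $\mathcal E$ we have $L'/L_J\le2n^{\eta/2}\bar p$, which proves the lemma. \qed

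\subsection{Proof of Lemma~\ref{lem:encode}}
\label{app:encode}
Index the parts by $(i,t)\in[r]\times\Z_k$, and call $i$ the \emph{mode} of the part. Index the vertices of each part by $\Z_k\times[\lceil k^\eta\rceil]$. Let $v_i(t)\in\Z_k$ be the first coordinate of the clique vertex in part $(i,t)$. We use only the potential hyperedges with one vertex in each mode.

\emph{Gaussian entries.} Let $\mu_0=n^{-\eta}$ and let $\varphi$ be the standard normal density. Replace each present hyperedge by a sample from $\cN(\mu_0,1)$. Replace each absent one by a sample with density proportional to $\max\{2\varphi(x)-\varphi(x-\mu_0),0\}$, obtained by rejection sampling. The discarded negative part has mass $e^{-\Omega(\mu_0^{-2})}$. So, up to total variation $o(1)$, we get independent entries that are $\cN(\mu_0,1)$ on the clique and $\cN(0,1)$ elsewhere.

Sum over the second coordinates of the vertices and normalize to unit variance. This divides the mean by $\lceil k^\eta\rceil^{r/2}\lessapprox1$, since $r=\cO(1/\eta)$. The resulting array is indexed by $(t,s)\in\Z_k^r\times\Z_k^r$. Its mean is nonzero exactly when $\mathsf b=1$ and $s_i=v_i(t_i)$ for all $i$.

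\emph{Copies and marginals.} A variable with law $\cN(x,1)$ yields $M$ independent variables with law $\cN(x/\sqrt M,1)$. To get them, append $M-1$ fresh standard normals and apply an orthogonal matrix whose first column is $\mathbf 1/\sqrt M$. Also, summing over the $k^2$ values of $(t_i,s_i)$ and dividing by $k$ removes mode $i$ without changing the nonzero mean or the variance. Take $M=2^rk^3$. We obtain $k^3$ arrays for every set $R\subseteq[r]$, all mutually independent, with independent entries
\begin{align}
T^R(t,s)\sim\cN\big(\mathsf b\mu\ind{s_i=v_i(t_i)\ \forall i\in R},1\big),\qquad t,s\in\Z_k^R,\qquad 1/\mu\lessapprox1.
\end{align}
We reserve disjoint sets of modes for the rows, the roots, and the later depths. Each set needs $\cO(1/\eta)$ modes, and this fixes $r$.

\emph{Columns.} Give the roots distinct addresses in $\Z_k^{r_1}$, and give the children of each node distinct digits in $\Z_k$. A node at depth $l$ then has an address in $\Z_k^{r_1+l-1}$, with one mode for each coordinate. Define its label under $s^*$ by applying to each coordinate the map $v_i$ of that mode. This labeling is consistent.

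\emph{Rows.} Using the base-$k$ expansion of $u$, split $[u]$ into $\cO(k/\eta)$ sets, each identified with a cube $\Z_k^h$ for some $0\le h\le c_0/\eta$. On a cube, define $\tau$ by
\begin{align}
\tau(a)_1=a_1,\qquad \tau(a)_{i+1}=a_{i+1}+v_i(a_i),\quad 1\le i<h,
\end{align}
where $1,2,\dots$ are the row modes. For $h=0$ it is the identity. The map is triangular, so it is a permutation.

\emph{The output.} If $a$ and $a'$ lie in different cubes, or if $a_1\ne a'_1$, let $T(a,a',F,s)$ and $T'(a,a')$ be fresh standard normals. Otherwise let $R$ consist of the row modes $i<h$ and the modes of the address of $F$. Read $T(a,a',F,s)$ from the copy of $T^R$ reserved for this cube and the last digit $a_h$, which we take to be $0$ if $h=0$. In row mode $i$ use the index $(a_i,\,a'_{i+1}-a_{i+1})$. In the other modes use the address of $F$ and the label $s$. Define $T'(a,a')$ in the same way with the row modes alone.

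The set $R$, the copy and the index together determine which output is being read. So no entry is read twice, and the outputs are independent. Their means are as stated. \qed

\subsection{Proof of Lemma~\ref{lem:cong}}
\label{app:cong}
Let $J_1\supset\dots\supset J_l=F$ be the chain from a root to $F$, so that $H_F=k^{r_1+l-1}$. If $l=1$, then $H_F\lessapprox n/\ell_1\le n/\ell$. If $l\ge2$, the root is longer than $\ell$, so $\ell_1=\ell_0$ and the root is a single segment. By~\eqref{eq:child}, $\ell<|J_{l-1}|\le(3/k)^{l-2}\ell_0$. Thus $k^{l-1}\lessapprox\ell_0/\ell$, and again $H_F\lessapprox n/\ell$.

Now fix $j\in F$ and $c$. Let $H_i\le k^{r_1}k^{l-i}$ be the number of labels of $F$ that extend a given prefix $(s_1,\dots,s_{i-1})$. Put
\begin{align}
p_i(j)\triangleq\min\Big\{1,\frac{n^\eta}{\sqrt{\delta\,d_{J_i}(j)}}\Big\},
\end{align}
where for $i=1$ we replace $J_1$ by the segment containing $j$. For each fixed prefix, the seeds and the endpoint values supplied to $J_i$ have the same joint law as in the model. Given $(\bG,\bK)$ and the candidates at depths less than $i$, each extension of the prefix has the posterior law on $F$ given those endpoint values. By Lemma~\ref{lem:spread}, w.o.p.\ the conditional expected number of extensions whose candidates contain $(j,c)$ is at most $H_ip_i(j)$, for all prefixes.

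Define $y_{l+1}=1$ and $y_i=2H_ip_i(j)+y_{i+1}\log^2n$. We show by downward induction that w.o.p.\ every prefix of length $i-1$ has at most $y_i$ such extensions. This is trivial for $i=l+1$. For $i\le l$, the counts for the different values of $s_i$ are conditionally independent. Truncate each at $y_{i+1}$, which w.o.p.\ changes none of them. By the Chernoff bound, independent terms in $[0,y]$ with total mean at most $M$ have sum above $2M+y\log^2n$ with probability at most $e^{-\log^2n}$. This completes the induction. Since $l=\cO(1/\eta)$, w.o.p.
\begin{align}
\sum_{j\in F}\max_cN_F(j,c)\lessapprox|F|+\sum_{i=1}^lH_i\sum_{j\in F}p_i(j).\label{eq:congsum}
\end{align}

If $l=1$, then $F$ consists of at most $\ell_1/\ell_0$ segments, and
\begin{align}
H_1\sum_{j\in F}p_1(j)\lessapprox\frac n{\ell_1}\cdot\frac{\ell_1}{\ell_0}\sqrt{\frac{\ell_0}{\delta}}=\frac n{\sqrt{\delta\ell_0}}.
\end{align}
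If $l\ge2$, the term $i=l$ in~\eqref{eq:congsum} is at most $k\ell$. For $i<l$, \eqref{eq:child} gives $d_{J_i}(j)\ge|J_{i+1}|$ on $F$ and $k^{l-i}|F|\lessapprox|J_{i+1}|\le\ell_0$. Therefore
\begin{align}
H_i\sum_{j\in F}p_i(j)\lessapprox\frac n{\ell_0}\cdot\frac{|J_{i+1}|}{\sqrt{\delta|J_{i+1}|}}\le\frac n{\sqrt{\delta\ell_0}}.
\end{align}
Finally, $n/\sqrt{\delta\ell_0}\le n^{-\epsilon/2}/I\le\ell$ by~\eqref{eq:scales}. So every term in~\eqref{eq:congsum} is $\lessapprox\ell$. \qed

\end{document}
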